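\documentclass[conference,onecolumn]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{On Message Splitting and the Sum Capacity of the Cascade Gaussian Z-Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $K$-user cascade Gaussian Z-interference channel, receiver $i$ hears only transmitters $i$ and $i-1$. Liu and Erkip summarized all upstream users by one effective gain, and concluded that the best Gaussian Han-Kobayashi scheme without time sharing never needs to split a message. We show that this fails already for $K=3$. For cascades with no two consecutive weak links we give a corrected recursion, and prove that it is the exact sum capacity for every $K$ under an explicit signal-to-interference condition. For arbitrary gains, the same class of schemes achieves the capacity region to within a gap per user that vanishes at high SNR, for all link exponents outside finitely many hyperplanes. For the symmetric cascade with cross gain $a\to0$ and power $P\gg a^{-4}$, this gives the sum capacity in closed form up to a vanishing error per user. When $a^6P$ is large the answer depends on the parity of $K$, and an even cascade loses half a bit per user as $K$ grows past $\log(a^6P)$.
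\end{abstract}

\section{Introduction}
The Han-Kobayashi (HK) scheme \cite{HK} divides each message into a common part and a private part. The classical sum capacity results for the Gaussian interference channel do not use this division. In the strong \cite{Sato}, noisy \cite{AV,MK,SKC} and one-sided \cite{Sason} cases, every message is entirely common or entirely private. Splitting appears mainly in constant-gap results such as \cite{ETW}. With or without splitting, Gaussian codebooks are not always optimal \cite{JLiu,Wyd}.

Liu and Erkip \cite{LE} studied the cascade Gaussian Z-interference channel (CGZIC), a chain in which each user interferes only with the next one. They considered simple HK schemes, which use Gaussian codebooks and no time sharing. Their Theorem 1 serves the users in order and replaces everything upstream of user $i$ by an attenuation $h_i$ of its direct link. It concludes that the best sum rate in this class is reached without splitting. This raises a question. Do the upstream users really act as an attenuation, and if they do not, what determines the sum capacity?

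In this paper we show that they do not. A user that follows a strong link has a reduced rate, but it keeps its full gain. It can therefore carry much of that rate in a low-power private layer that barely reaches the next receiver. This gives a counterexample to \cite[Theorem 1]{LE}, and a corrected recursion for cascades with no two consecutive weak links. We then prove three capacity results.
\begin{itemize}
\item For every cascade, simple HK schemes achieve the capacity region to within an explicit gap per user. The gap tends to zero when the relevant signal and interference levels at each receiver are far apart (Theorem \ref{gap}).
\item If no two consecutive links are weak and a signal-to-interference condition holds at the weak links, the corrected recursion gives the exact sum capacity (Theorem \ref{exact}).
\item For the symmetric cascade with small cross gain $a$ and large $a^4P$, we find the sum capacity up to a vanishing error per user, uniformly in $K$ (Theorem \ref{sym}).
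\end{itemize}

Among related works, Chaluvadi, Madhuri and Bhashyam \cite{CMB} extended the exact results of \cite{LE} to $K$ users, in regimes where no message is split. Zhou and Yu \cite{ZY} obtained the capacity region of the cyclic channel, which includes the cascade, to within one bit per real dimension under weak interference. For two symmetric users, \cite{ETW} gives a vanishing gap for the symmetric rate in part of the weak regime. The optimal schemes in Theorem \ref{exact} in general split messages, and the half-bit effect in Theorem \ref{sym} is too fine to be resolved by \cite{ZY}. Our converses start from Costa's concavity of entropy power \cite{CostaEPI}, whose use for the two-user channel goes back to \cite{CostaIC}; see also \cite{PW}. We read a common rate and a private power off an arbitrary code by drawing a tangent to its entropy power curve.

Section II describes the model. Section III gives the achievable rates and the counterexample. Section IV contains the capacity results, and Section V illustrates them and discusses their limits.

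\emph{Notation}: $\cC(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. Logarithms are to base 2, and $H$ is the binary entropy function. For random vectors in $\mathbb{R}^n$, $\langle X,Y\rangle=\frac1nE[X^TY]$, $\|X\|^2=\langle X,X\rangle$ and $N(X)=2^{2h(X)/n}/(2\pi e)$. The vectors $Z,Z',Z''$ are standard Gaussian and independent of everything introduced before them.

\section{Channel Model}
The outputs of the $K$-user CGZIC are
\begin{equation*}
Y_1=X_1+Z_1,\qquad Y_i=X_i+a_{i-1}X_{i-1}+Z_i,\quad i=2,\dots,K.
\end{equation*}
The noises are i.i.d.\ $\mathcal N(0,1)$, and user $i$ has average power at most $P_i>0$. We take $a_i>0$, since signs are irrelevant and a zero gain cuts the chain. The interference power at receiver $i$ is $Q_i=a_{i-1}^2P_{i-1}$, with $Q_1=0$. Link $i$ goes from user $i$ to receiver $i+1$. It is \emph{strong} if $a_i\ge1$ and \emph{weak} otherwise.

The messages are independent and uniform. A rate tuple is achievable if all average error probabilities can be driven to zero as the block length $n$ grows, and $C_{\rm sum}$ is the supremum of the achievable sum rates. In the converses, $X_i$ and $Y_i$ denote whole blocks and $I_i=\frac1nI(X_i;Y_i)$. Fano's inequality gives $R_i\le I_i+o(1)$, where
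\begin{equation}\label{Ii}
I_i=\tfrac12\log N(Y_i)-\tfrac12\log N(a_{i-1}X_{i-1}+Z_i)
\end{equation}
and the last term is zero for $i=1$.

\section{Rates of Simple HK Schemes with Splitting}
\begin{definition}
In a \emph{simple HK scheme}, user $i$ adds a Gaussian private codeword of power $p_i\in[0,P_i]$ to a Gaussian common codeword of power $P_i-p_i$. Receiver $i$ treats the private interference, of power $q_i=a_{i-1}^2p_{i-1}$, as noise. It decodes its own message jointly with the common interference, which it need not recover uniquely.
\end{definition}

\begin{lemma}\label{hk}
Let $T_1,\dots,T_K\ge0$ and $T_0=q_1=0$. A simple HK scheme achieves every nonnegative rate tuple that satisfies, for all $i$,
\begin{subequations}\label{four}
\begin{align}
R_i+\cC(q_i)&\le\cC(P_i+q_i),\label{Pq}\\
R_i+\cC(q_i)&\le\cC(P_i+Q_i)-T_{i-1},\label{PQ}\\
R_i+\cC(q_i)&\le\cC(p_i+q_i)+T_i,\label{pq}\\
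R_i+\cC(q_i)&\le\cC(p_i+Q_i)+T_i-T_{i-1}.\label{pQ}
\end{align}
\end{subequations}
Conditions (\ref{pq}) and (\ref{pQ}) may be omitted if $R_i\le T_i$. All four may be omitted if $R_i=0$.
\end{lemma}
\begin{IEEEproof}
This is the standard analysis of \cite{CMG,ZY}. Give user $i$ the common rate $\min\{R_i,T_i\}$. Conditions (\ref{Pq}) and (\ref{PQ}) exclude a wrong common message of user $i$, paired with a right and a wrong interfering common message respectively. Conditions (\ref{pq}) and (\ref{pQ}) do the same when only the private message is wrong. An event is empty if the message concerned has rate zero.
\end{IEEEproof}

Write rates as $r_i=\cC(h_i^2P_i)$, with $h_1=1$. The sum rate claimed to be optimal in \cite[Theorem 1]{LE} is $\sum_i r_i$, where
\begin{equation}\label{LErec}
r_{i+1}=\begin{cases}\cC\big(P_{i+1}/(1+Q_{i+1})\big),&a_i\le h_i,\\
\min\{\cC(P_{i+1}),\ \cC(P_{i+1}+Q_{i+1})-r_i\},&a_i>h_i.\end{cases}
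\end{equation}
We replace this recursion by the following one.

\begin{theorem}\label{rec}
Suppose that no two consecutive links are weak. Start from $h_1=1$ and write $r_i=\cC(h_i^2P_i)$. For $i=1,\dots,K-1$, let $p_i=0$ if link $i$ is strong. If it is weak, let $p_i=\min\{p_i',p_i''\}$, where
\begin{equation*}
p_i'=\frac{a_{i-1}^2}{h_{i-1}^2}-1,\qquad
p_i''=\frac{(h_i^2-b_i)^+P_i}{1-b_i+b_i(1-h_i^2)P_i},\qquad b_i=\frac{a_i^2}{1+P_{i+1}},
\end{equation*}
and $p_i'=\infty$ if $i=1$ or $h_{i-1}=0$. Put $T_i=r_i-\cC(p_i)$ and
\begin{equation}\label{newrec}
r_{i+1}=\Big[\min\big\{\cC(P_{i+1}+a_i^2p_i),\ \cC(P_{i+1}+Q_{i+1})-T_i\big\}-\cC(a_i^2p_i)\Big]^+ .
\end{equation}
Then a simple HK scheme achieves $(r_1,\dots,r_K)$.
\end{theorem}
\begin{IEEEproof}
By (\ref{newrec}), $0\le h_i\le1$. Let link $i$ be weak. If $p_i'$ is finite, it is nonnegative because $a_{i-1}\ge1$, and it solves
\begin{equation}\label{p1}
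r_{i-1}+\cC(p)=\cC(p+Q_i).
\end{equation}
If $h_i^2\ge b_i$, then $p_i''$ solves
\begin{equation}\label{p2}
\cC(p)+\cC(P_{i+1}+Q_{i+1})-\cC(P_{i+1}+a_i^2p)=r_i .
\end{equation}
The left side of (\ref{p2}) increases with $p$ and is at least $r_i$ at $p=h_i^2P_i$. Hence $p_i\le h_i^2P_i$ and $T_i\ge0$ in all cases.

Apply Lemma \ref{hk} with $p_K=0$ and $T_K=r_K$. If $r_i>0$, then (\ref{Pq}) and (\ref{PQ}) hold by the definition of $r_i$. The other two conditions matter only if $p_i>0$. In that case $q_i=0$, and (\ref{pq}) holds with equality. For $i=1$, (\ref{pQ}) coincides with (\ref{pq}). For $i\ge2$ we have $T_{i-1}=r_{i-1}$, and (\ref{pQ}) reduces to $p_i\le p_i'$.
\end{IEEEproof}

\emph{Counterexample.} Let $K=3$, $P_1=P_2=P_3=3$, $a_1^2=2$ and $a_2^2=1/2$. Both recursions give $r_1=1$ and $h_2^2=1/2$. Recursion (\ref{LErec}) gives the sum rate $\frac12\log22$. Theorem \ref{rec} gives $p_2=1$, $T_2=\cC(1/4)$ and $r_3=\frac12\log\frac{44}{15}$, so its sum rate is $\frac12\log\frac{88}{3}$, which is larger.

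In this example every common message is decoded uniquely, so the scheme lies in the class of \cite{LE}. Receiver 2 successively decodes its own common layer, then user 1, then its private layer, at SNRs $1/4$, $3$ and $1$. Receiver 3 sees a multiple-access channel with powers $1$ and $3$ and noise variance $3/2$, whose capacity region contains $(T_2,r_3)$. The decoding order at receiver 2 is that of rate-splitting multiple access \cite{RU}, and the use of superposition to limit the disturbance at another receiver appears in \cite{BE}.

The proof in \cite{LE} fails where it replaces the constraint $R_2\le r_2$ by the attenuation $h_2$. The attenuation also limits the private rate to $\cC(h_2^2p_2)$, whereas the actual channel supports $\cC(p_2)$ in this example.

\section{Capacity Results}
For a random vector $X$ with finite second moment, let $N_X(u)=N(X+\sqrt uZ)$ for $u>0$. This function is differentiable and concave \cite{CostaEPI}. We call a pair $(T,p)$ of nonnegative numbers a \emph{majorant} of $X$ if
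\begin{equation}\label{maj}
N_X(u)\le4^T(p+u)\quad\text{for all }u>0.
\end{equation}
If $(T,p)$ is a majorant of $X$, then $(T,a^2p)$ is a majorant of $aX$. If $\|X\|^2\le P$, then $(0,P)$ is a majorant of $X$.

The tangent to $N_X$ at a point $t>0$ lies above $N_X$, and $N_X(u)\ge u$. So the tangent has slope at least one and a nonnegative intercept. It therefore defines a majorant with equality in (\ref{maj}) at $u=t$, which we call the \emph{tangent pair at $t$}. If $\|X\|^2\le P$, then $N_X(t)\le P+t$, so this pair has $p\le P$ and $T\le\cC(P/t)$. For $t=a^{-2}$,
\begin{equation}\label{dist}
\tfrac12\log N(aX+Z)=\tfrac12\log\big(a^2N_X(t)\big)=T+\cC(a^2p).
\end{equation}

\subsection{Capacity Region to within a Vanishing Gap}
\begin{definition}
Let $\theta(x,y)=2\sqrt{xy}/(1+x+y)$. Put $\bar p_i=\min\{P_i,a_i^{-2}\}$ for $i<K$, $\bar p_K=P_K$ and $\bar q_i=\min\{Q_i,1\}$. The \emph{overlap} of the cascade is
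\begin{equation*}
\Theta=\max_i\ \max\{\theta(\bar p_i,\bar q_i),\ \theta(\bar p_i,Q_i),\ \theta(P_i,\bar q_i)\}.
\end{equation*}
\end{definition}

\begin{theorem}\label{gap}
Let $K\ge2$ and let $(R_1,\dots,R_K)$ be achievable. Then a simple HK scheme achieves the rates $(R_i-g)^+$, where
\begin{equation*}
g=\min\big\{0.5,\ \log(1+\sqrt\Theta)\big\}.
\end{equation*}
Moreover, for each $L\ge1$ there are $T_i\ge0$ and $p_i\in[\bar p_i/L,\ \min\{L\bar p_i,P_i\}]$, with $(T_K,p_K)=(0,P_K)$, for which (\ref{four}) holds after $\cC(L\Theta)+\cC(1/L)$ is added to each right side.
\end{theorem}

Suppose that $P_i=\rho^{\alpha_i}$ and $Q_i=\rho^{\beta_i}$. Suppose also that, for each $i\ge2$, neither $\alpha_i$ nor (if $i<K$) $\alpha_i-\beta_{i+1}$ lies in $\{0,\beta_i\}$. Since $\theta(x,y)\le2\sqrt{\min\{x/y,y/x\}}$, the gap $g$ then decays like a power of $\rho$ as $\rho\to\infty$.

The proof uses the following lemma, a relative of Courtade's reverse entropy power inequality \cite[Theorem 5]{Courtade}.

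\begin{lemma}\label{sum}
Let $X$ and $U$ be independent, with majorants $(T,x)$ and $(T',y)$. If $w\ge0$ and $w+xy>0$, then
\begin{equation*}
N(X+U+\sqrt wZ)\le4^{T+T'}\big(w+(\sqrt x+\sqrt y)^2\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $u=w+\sqrt{xy}$. Data processing gives $I(X;X+U+\sqrt uZ)\le I(X;X+\sqrt uZ)$, which is the submodularity inequality of \cite{Madiman}. Hence
\begin{equation*}
N(X+U+\sqrt wZ)\le N(X+U+\sqrt uZ)\le\frac{N_X(u)N_U(u)}{u}\le4^{T+T'}\Big(x+y+u+\frac{xy}u\Big).
\end{equation*}
Finally, $xy/u\le\sqrt{xy}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{gap}]
Fix a code. For $i<K$, let $(T_i,p_i)$ be the tangent pair of $X_i$ at $a_i^{-2}$, and let $(T_K,p_K)=(0,P_K)$. By (\ref{Ii}) and (\ref{dist}),
\begin{equation}\label{ident}
I_i+\cC(q_i)=\tfrac12\log N(Y_i)-T_{i-1}.
\end{equation}
The signal at receiver $i$ has majorants $(0,P_i)$ and $(T_i,p_i)$. The interference has majorants $(0,Q_i)$ and $(T_{i-1},q_i)$. Apply Lemma \ref{sum} with $w=1$ to the four combinations. This gives the four inequalities (\ref{four}) for $I_i$, each with an extra term $\cC(\theta(x,y))$, where $x\in\{p_i,P_i\}$ and $y\in\{q_i,Q_i\}$. Each extra term is at most $0.5$. None is needed in (\ref{PQ}), because $N(Y_i)\le1+P_i+Q_i$.

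Next we move each $p_i$, $i<K$, into the stated interval. If $p_i<\bar p_i/L$, raise it to $\bar p_i/L$. If $p_i>L\bar p_i$, then $\bar p_i=a_i^{-2}$, and we replace the pair by
\begin{equation*}
\Big(T_i+\tfrac12\log\frac{p_i}{L\bar p_i},\ L\bar p_i\Big).
\end{equation*}
In both cases the new pair is a majorant, and $T_i+\cC(a_i^2p_i)$ grows by at most $\cC(1/L)$. So the left side of (\ref{ident}) now exceeds the right side by at most $\cC(1/L)$. Changing one argument of $\theta$ by a factor in $[1/L,L]$ multiplies $\theta$ by at most $\sqrt L$. The three extra terms are therefore at most $\cC(L\Theta)$.

The parameters are bounded uniformly in $n$, so we may pass to a limit along a subsequence of codes. The first claim follows from Lemma \ref{hk}, using either the original pairs or the modified pairs with $L=\Theta^{-1/2}$.
\end{IEEEproof}

\subsection{Sum Capacity in the Splitting Regime}
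\begin{definition}
A CGZIC is in the \emph{splitting regime} if no two consecutive links are weak and, in the notation of Theorem \ref{rec}, every weak link $i$ with $b_i<h_i^2<1$ satisfies
\begin{equation}\label{cond}
\min\{a_i^2(1+Q_i),\ 1+P_{i+1}\}\ge800\,(1+a_i^2p_i).
\end{equation}
\end{definition}

\begin{theorem}\label{exact}
For every $K$, the sum capacity in the splitting regime is $C_{\rm sum}=\sum_{i=1}^Kr_i$, with $r_i$ given by Theorem \ref{rec}.
\end{theorem}

For an exact converse we must remove the cross term $2\sqrt{xy}$ from Lemma \ref{sum}. The next lemma does this when $U$ is allowed enough power. It conditions on a coarse description of $X$, in the spirit of \cite{ZE}. Its second step is a stability estimate for Stam's inequality, and is related to the principle that near-extremizers are close to Gaussian mixtures \cite{ELS}.

\begin{lemma}\label{tangent}
Let $X$ and $U$ be independent with finite second moments, and let $\|U\|^2\le M$. Let $(T,p)$ be the tangent pair of $X$ at $t$. If $M+p\ge400(t+p)$, then
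\begin{equation*}
N(X+U)\le4^T(M+p).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
In this proof, entropies and mutual informations are in nats and are divided by $n$. Let a vector $V$ have score $\xi=\nabla\ln f_V(V)$ and finite Fisher information $J=\|\xi\|^2$. We use the following standard facts, which also hold in averaged form after conditioning.
\begin{itemize}
\item $E\xi=0$ and $\langle V,\xi\rangle=-1$. Hence $1/J\le\|V-EV\|^2$.
\item Stam's inequality \cite{Stam}: $h(V)\ge\frac12\ln(2\pi e/J)$.
\item Along $V+\sqrt uZ$ we have $dh/du=J/2$ and $dJ/du=-\frac1nE|\nabla\xi|_F^2$, where $|\cdot|_F$ is the Frobenius norm \cite{Stam,Villani}.
\end{itemize}
Now let $V=X+\sqrt tZ$, with score $\xi$ and Fisher information $J$. By the definition of the tangent pair, $4^T=N(V)J$ and $1/J=p+t$. Set $\sigma=20/J$.

\emph{Step 1: a coarse description.} Let $W$ minimize $I(V;W)+\|V-W\|^2/(2\sigma)$. By rate-distortion theory \cite{Csiszar}, a minimizer exists and has the form
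\begin{equation*}
P(dw|v)\propto e^{-|v-w|^2/(2\sigma)}P_W(dw).
\end{equation*}
We generate $W$ from $V$ alone, and put $D=\|V-W\|^2$. Comparing $W$ with $E[V|W]$ shows that $E[V|W]=W$. Comparing it with $E[V|W,W']$, for any further random vector $W'$, gives
\begin{equation}\label{opt}
\|E[V|W,W']-W\|^2\le2\sigma I(V;W'|W).
\end{equation}
Take $W'=\sqrt\gamma(V-W)+Z'$. By linear estimation the left side of (\ref{opt}) is at least $\gamma D^2/(1+\gamma D)$, and the right side is at most $\sigma\gamma D$. Letting $\gamma\to0$ gives $D\le\sigma$.

By the form of $P(dw|v)$, the score of $V$ given $W$ is $\xi_0=\xi+(W-E[W|V])/\sigma$. With $B=\|W-E[W|V]\|^2$, its squared norm is
\begin{equation*}
J_0=J+B/\sigma^2.
\end{equation*}
Let $\Delta=D-1/J_0$. The vector $V-W+\xi_0/J_0$ has squared norm $\Delta$. Subtracting its conditional mean given $V$ leaves $-(1-\frac1{\sigma J_0})(W-E[W|V])$. Since $\sigma J_0\ge20$,
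\begin{equation}\label{B}
B\le(20/19)^2\Delta\le1.11\,\Delta.
\end{equation}
Next, $E[V-X|V,W]=-t\xi$, and $\langle\xi_0,W\rangle=0$ implies $\langle\xi,W\rangle=-B/\sigma$. Using $D\le p+t+\Delta$ and $t\le\sigma/20$, we obtain
\begin{equation}\label{XW}
\|X-W\|^2=D-t+2tB/\sigma\le p+\Delta+B/10.
\end{equation}

\emph{Step 2: the deficit in Stam's inequality.} Let $\delta=h(V|W)-\frac12\ln(2\pi e/J_0)$. We show that
\begin{equation}\label{stab}
\Delta\le18\,\sigma\delta.
\end{equation}
Let $V_u=V+\sqrt uZ'$ have score $\xi_u$ and Fisher information $J_u$, both conditional on $W$. Define
\begin{equation*}
v_u=\frac1{J_u}-u,\qquad\delta_u=h(V_u|W)-\frac12\ln\frac{2\pi e}{J_u},\qquad F=V_u-W+\frac{\xi_u}{J_u}.
\end{equation*}
Let $\phi_u=\frac1nE|\nabla F|_F^2$, where the gradient is taken in $V_u$. Since $\frac1nE\,{\rm tr}\nabla\xi_u=-J_u$, we have $\phi_u=-J_u'/J_u^2-1$. Therefore
\begin{equation*}
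\|F\|^2=D-v_u,\qquad v_u'=\phi_u,\qquad\delta_u'=-\tfrac12\phi_uJ_u .
\end{equation*}
Together with Stam's inequality, these give
\begin{equation}\label{basic}
0<v_u\le D\le\sigma,\qquad0\le\delta_u\le\delta,\qquad\int_0^\infty\phi_uJ_u\,du\le2\delta.
\end{equation}

Fix $u>0$. Let $W'=F+\sqrt\sigma Z''$ and $\iota=I(V_u;W'|W)$, and write $\hat E$ for expectation given $(W,W')$. The score of $V_u$ given $(W,W')$ is $\xi_u+\zeta$, where $\zeta=(\nabla F)^TZ''/\sqrt\sigma$. Its squared norm is $J_u+\phi_u/\sigma$, so Stam's inequality gives
\begin{equation*}
\iota\le\delta+\frac{\phi_u}{2\sigma J_u}.
\end{equation*}
We also have
\begin{equation*}
\|F-\hat EF\|^2\le2\sigma\iota,\qquad\|\hat EV-W\|^2\le2\sigma\iota,\qquad\|\hat E\xi_u\|^2\le\phi_u/\sigma.
\end{equation*}
For the first bound, $\iota$ is half the integral of the conditional minimum mean square error of $F$ over SNRs in $[0,1/\sigma]$ \cite{GSV}, and this error decreases with the SNR. The second bound follows from (\ref{opt}) and data processing. The third holds because $\hat E[\xi_u+\zeta]=0$.

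Since $E[V|V_u,W,W']=V_u+u\xi_u$, we have $\hat EF=(\hat EV-W)+v_u\hat E\xi_u$. Hence
\begin{equation*}
D-v_u=\|F-\hat EF\|^2+\|\hat EF\|^2\le6\sigma\iota+\frac{2v_u^2\phi_u}{\sigma}\le6\sigma\delta+\frac{5\phi_u}{J_u},
\end{equation*}
where we used $v_u\le\sigma$ and $v_u\le1/J_u$. It follows that
\begin{equation*}
\Delta\le6\sigma\delta+\frac{5\phi_u}{J_u}+\int_0^u\phi_x\,dx.
\end{equation*}
Average over $u>0$ with the density $D/(D+u)^2$. Because $1/(D+u)\le J_u$, the last two terms average to at most $5D\int\phi_uJ_u\,du$ and $D\int\phi_uJ_u\,du$. Now (\ref{basic}) gives (\ref{stab}).

\emph{Step 3: conclusion.} We have $h(X+U)\le I(V;W)+h(X+U-W)$ and
\begin{equation*}
2I(V;W)=\ln\big(N(V)J_0\big)-2\delta\le\ln4^T+\frac{B}{20\sigma}-2\delta.
\end{equation*}
The vector $X-W$ has mean zero and is independent of $U$. So (\ref{XW}) gives $N(X+U-W)\le M+p+\Delta+B/10$. By hypothesis $M+p\ge20\sigma$. Using (\ref{B}) and (\ref{stab}),
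\begin{equation*}
\ln\frac{N(X+U)}{4^T(M+p)}\le\frac{\Delta+1.1B}{20\sigma}-2\delta\le\frac\Delta\sigma\Big(\frac{2.221}{20}-\frac19\Big)\le0 .
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{exact}]
Achievability is Theorem \ref{rec}. For the converse, fix a code and let $S_k=\sum_{j\le k}I_j$ and $s_k=\sum_{j\le k}r_j$. We prove $S_k\le s_k$ by induction. The cases $k=0,1$ are clear. Assume the claim for all $k\le i$, and note that $I_{i+1}\le\cC(P_{i+1})$.

Case 1: link $i$ is strong. Then $I_i\le\frac1nI(X_i;X_i+Z)\le\frac1nI(X_i;a_iX_i+Z)$, so
\begin{equation}\label{mac}
I_i+I_{i+1}\le\tfrac12\log N(Y_{i+1})\le\cC(P_{i+1}+Q_{i+1}).
\end{equation}
Hence $S_{i+1}\le\min\{s_i+\cC(P_{i+1}),\ s_{i-1}+\cC(P_{i+1}+Q_{i+1})\}\le s_{i+1}$.

Case 2: link $i$ is weak and $h_i^2\le b_i$. Then $p_i=0$ and $r_{i+1}=\cC(P_{i+1})$, so $S_{i+1}\le s_{i+1}$.

Case 3: link $i$ is weak and $h_i^2>b_i$. Write $G=\cC(P_{i+1}+Q_{i+1})$. Since $p_i\le p_i''$, the second term attains the minimum in (\ref{newrec}). Thus
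\begin{equation}\label{target}
s_{i+1}\ge s_{i-1}+G+\cC(p_i)-\cC(a_i^2p_i).
\end{equation}
Let $(T,p)$ be the tangent pair of $X_i$ at $t=a_i^{-2}$. Then $I_i\le\frac12\log N_{X_i}(1)\le T+\cC(p)$, and (\ref{dist}) gives $I_{i+1}\le G-T-\cC(a_i^2p)$. So
\begin{equation*}
S_{i+1}\le s_{i-1}+G+\cC(p)-\cC(a_i^2p).
\end{equation*}
The right side increases with $p$, and we are done if $p\le p_i$. This covers $h_i=1$. Indeed, in that case $p_i''=P_i$, and $p_i'\ge P_i$ because either $i=1$ or $r_{i-1}+\cC(P_i)\le\cC(P_i+Q_i)$.

It remains to treat $p>p_i$ and $h_i<1$, where $i\ge2$ and (\ref{cond}) holds. Let $M$ be either $1+Q_i$ or $t(1+P_{i+1})$, and put $k(x)=(M+x)/(t+x)$. By (\ref{cond}), $k$ is decreasing and $k(p_i)\ge800$. We claim that every $U$ independent of $X_i$ with $\|U\|^2\le M$ satisfies
\begin{equation}\label{ratio}
N(X_i+U)/N_{X_i}(t)\le k(p_i).
\end{equation}
If $k(p)\ge400$, Lemma \ref{tangent} bounds the ratio by $k(p)\le k(p_i)$. Otherwise, Lemma \ref{sum} with $w=0$ bounds it by $2k(p)<800$. This proves the claim.

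Suppose that $p_i=p_i'$. Apply (\ref{mac}) to the strong link $i-1$, and apply (\ref{ratio}) to $U=a_{i-1}X_{i-1}+Z_i$. This gives
\begin{align*}
S_{i+1}&\le s_{i-2}+\tfrac12\log N(Y_i)+G-\tfrac12\log\big(a_i^2N_{X_i}(t)\big)\\
&\le s_{i-2}+G+\cC(p_i+Q_i)-\cC(a_i^2p_i),
\end{align*}
which is at most $s_{i+1}$ by (\ref{p1}) and (\ref{target}).

Suppose that $p_i=p_i''$. By (\ref{p2}), the two terms of the minimum in (\ref{newrec}) are equal. Applying (\ref{ratio}) to $U=(X_{i+1}+Z_{i+1})/a_i$ gives
\begin{equation*}
I_{i+1}\le\cC(P_{i+1}+a_i^2p_i)-\cC(a_i^2p_i)=r_{i+1}.
\end{equation*}
This completes the induction.
\end{IEEEproof}

\begin{corollary}\label{three}
Let $K=3$, $1\le a_1^2<1+P_2$ and $a_2<1$.
\begin{enumerate}
\item If $800\big(1+a_2^2(a_1^2-1)\big)\le a_2^2(1+a_1^2P_1)\le1+P_3$, then
\begin{equation*}
C_{\rm sum}=\cC(P_1)+\cC(a_2^2P_2+P_3)+\frac12\log\frac{a_1^2}{1+a_2^2(a_1^2-1)}.
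\end{equation*}
It is achieved with private power $a_1^2-1$ at user 2.
\item The channel is in the splitting regime whenever $P_1$, $P_3$, $P_2/a_1^2$ and $a_1^2a_2^2P_1$ are all at least $2500$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Here $p_2'=a_1^2-1<P_2$ and $r_2-\cC(p_2')=\cC(P_2+Q_2)-\cC(p_2'+Q_2)$. If $a_2^2(1+Q_2)\le1+P_3$, this difference is at least $\cC(P_3+Q_3)-\cC(P_3+a_2^2p_2')$. Then (\ref{p2}) gives $p_2=p_2'$, and the second term attains the minimum in (\ref{newrec}). The first part now follows from Theorem \ref{exact}.

For the second part, $h_2^2\le a_1^2/P_2+1/P_1\le1/1250$ and $b_2p_2''\le h_2^2/(1-h_2^2)$. Therefore
\begin{equation*}
\frac{1+a_2^2p_2}{a_2^2(1+Q_2)}\le\frac1{a_2^2Q_2}+\frac1{P_1}\le\frac1{1250},\qquad
\frac{1+a_2^2p_2}{1+P_3}\le\frac1{2500}+\frac1{1249}<\frac1{800}.
\end{equation*}
\end{IEEEproof}

\subsection{Sum Capacity of the Symmetric Weak Cascade}
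\begin{definition}
A CGZIC is \emph{symmetric} if $a_i=a$ and $P_i=P$ for all $i$. For such a channel we write $\Lambda=a^6P$ and $\eta=\max\{a,(a^4P)^{-1/2}\}$.
\end{definition}

\begin{theorem}\label{sym}
For a symmetric CGZIC with $K\ge3$, $a<1$ and $a^4P\ge1$,
\begin{equation*}
C_{\rm sum}=\frac K4\log\frac P{a^2}+\Psi+O(K\sqrt\eta),
\end{equation*}
where the implied constant is absolute and
\begin{equation*}
\Psi=\begin{cases}
\frac{K-2}4\log\Lambda-(K-3)\,\cC(\Lambda),&\Lambda\le1,\\[2pt]
\frac14\log\Lambda-\frac{K-3}2,&\Lambda\ge1,\ K\text{ odd},\\[2pt]
-(K-3)\,\cC\big(\Lambda^{-1/(K-3)}\big),&\Lambda\ge1,\ K\text{ even}.
\end{cases}
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\nu=\frac12\log P$, $d=\log(1/a)$, $\Gamma=\nu-3d=\frac12\log\Lambda$, $m=K-3$ and $L=\eta^{-1/2}$. We have $\bar p_i=a^{-2}$ for $i<K$ and $\bar q_i=1$ for $i>1$. Hence $\Theta\le2\eta$, and $\cC(L\Theta)+\cC(1/L)=O(\sqrt\eta)$.

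Consider parameters with $(T_K,p_K)=(0,P)$ and $x_i=a^2p_i\in[1/L,L]$ for $i<K$. These satisfy $p_i\le P$. Put $\ell_i=\frac12\log x_i$, $c_i=\cC(x_i)$ and $c_0=0$. On each right side of (\ref{four}), keep only the dominant term inside the logarithm. This lowers the right side by $O(\eta)$ and makes (\ref{Pq}) redundant. We are left with
\begin{subequations}\label{red}
\begin{align}
R_i+c_{i-1}&\le d+\ell_i+T_i,&&1\le i<K,\label{first}\\
R_i+c_{i-1}&\le\nu-d+T_i-T_{i-1},&&1<i<K,\label{middle}\\
R_i+c_{i-1}&\le\nu-T_{i-1},&&1\le i\le K.\label{last}
\end{align}
\end{subequations}
By Lemma \ref{hk}, the positive parts of any solution of (\ref{red}) with $T_i\ge0$ are achievable. By Theorem \ref{gap}, every achievable tuple satisfies (\ref{red}) up to $O(\sqrt\eta)$, for some such parameters.

Let $\mathcal S\subseteq\{3,\dots,K-1\}$ contain no two consecutive integers. Cut the users into blocks that begin at $\{1\}\cup\mathcal S$. Each block has at least two users. Add (\ref{first}) for the first user of each block, (\ref{last}) for its last user, and (\ref{middle}) for the others. The $T_i$ cancel, and
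\begin{equation}\label{blocks}
\sum_iR_i\le\frac K2(\nu+d)+\frac{K-2}2\,\Gamma+\sum_{i\in\mathcal S}(\ell_i-\Gamma)-\sum_{i=3}^{K-1}c_i-(c_1-\ell_1)-c_2 .
\end{equation}
Let $\mathcal S_1$ and $\mathcal S_2$ be the sets of odd and of even elements of $\{3,\dots,K-1\}$.

\emph{Converse.} Drop the last two terms of (\ref{blocks}), which are negative. Average over the choices $\mathcal S=\mathcal S_1$, $\mathcal S_2$ and $\emptyset$, with weights $\lambda_1$, $\lambda_2$ and $1-\lambda_1-\lambda_2$. We have $\cC(x)-\frac\lambda2\log x\ge\frac12H(\lambda)$, with equality when $\lambda=x/(1+x)$. Hence
\begin{equation*}
C_{\rm sum}\le\frac K2(\nu+d)+\frac{K-2}2\,\Gamma-\sum_{j=1}^2|\mathcal S_j|\Big(\lambda_j\Gamma+\frac{H(\lambda_j)}2\Big)+O(K\sqrt\eta).
\end{equation*}
The following choices give the three stated values.
\begin{itemize}
\item If $\Lambda\le1$, take $\lambda_1=\lambda_2=\Lambda/(1+\Lambda)$. The sum over $j$ equals $m\,\cC(\Lambda)$.
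\item If $\Lambda\ge1$ and $K$ is odd, take $\lambda_1=\lambda_2=1/2$. The sum equals $m(\Gamma+1)/2$.
\item If $\Lambda\ge1$ and $K$ is even, take $\lambda_2=1-\lambda_1=y/(1+y)$ with $y=\Lambda^{-1/m}$. Here $|\mathcal S_1|=|\mathcal S_2|+1$, and the sum equals $\frac{m+1}2\Gamma+m\,\cC(y)$.
\end{itemize}

\emph{Achievability.} We choose the parameters and let each $R_i$ be the largest value allowed by (\ref{red}). Take $x_1=L$, $x_2=1/L$, $T_1=\nu-2d+\ell_1\ge0$ and $T_2=d$. Since $2\ell_1\le d$, (\ref{first}) is tight for user 1. All three bounds coincide for user 2. The last two terms of (\ref{blocks}) total $-2\cC(1/L)$.

If $\Lambda\le1$, take $x_i=\max\{\Lambda,1/L\}$ and $T_i=d$ for $3\le i<K$. Then (\ref{middle}) is tight for these users. So (\ref{blocks}) holds with equality for $\mathcal S=\emptyset$, and $c_i\le\cC(\Lambda)+\cC(1/L)$ for $3\le i<K$.

If $\Lambda\ge1$, let $z=1$ for odd $K$ and $z=\min\{L,\Lambda^{1/m}\}$ for even $K$. Put $\ell=\frac12\log z$. For $3\le i<K$ take
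\begin{equation*}
(x_i,T_i)=\begin{cases}\big(z,\ d+\Gamma-(i-2)\ell\big),&i\text{ odd},\\ \big(1/z,\ d+(i-2)\ell\big),&i\text{ even}.\end{cases}
\end{equation*}
For these users (\ref{first}) and (\ref{last}) coincide. They imply (\ref{middle}), because $m\ell\le\Gamma$ gives $T_i\ge d$. So (\ref{blocks}) holds with equality for $\mathcal S=\mathcal S_2$ if $K$ is odd, and for $\mathcal S=\mathcal S_1$ if $K$ is even. Apart from the term $-2\cC(1/L)$, the resulting sums are
\begin{equation*}
\frac K2(\nu+d)+\frac{\Gamma-m}2\qquad\text{and}\qquad\frac K2(\nu+d)-m\,\cC(1/z)
\end{equation*}
respectively. For even $K$ we have $\cC(1/z)\le\cC(\Lambda^{-1/m})+\cC(1/L)$. Since $\cC(1/L)=O(\sqrt\eta)$, the two bounds match in all three cases.
\end{IEEEproof}

\section{Illustration and Discussion}
The loss of recursion (\ref{LErec}) is unbounded even for three users. Let $P_1=P_2=P_3=P\ge1600$, $a_1^2=\sqrt P$ and $a_2^2=1/\sqrt P$. Corollary \ref{three} gives $C_{\rm sum}=\frac54\log P+O(1)$, whereas (\ref{LErec}) gives $\cC(P)+\cC(P+\sqrt P)=\log P+O(1)$.

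The loss also grows with the number of users. In the symmetric cascade with $a<1$ and $\Lambda\ge1$, recursion (\ref{LErec}) has $h_3=h_5=\dots=a$. For large $K$ it yields $\frac12\cC(P+a^2P)$ bits per user. By Theorem \ref{sym}, this falls short of capacity by $\frac12\log\frac1a-\frac12+O(\sqrt a)$ bits per user.

Theorem \ref{sym} also identifies the length at which a cascade starts to behave like an infinite one. Let $a\to0$ and $\Lambda\to\infty$, with $K$ even and $K/\log\Lambda\to\kappa\in(0,\infty)$. Then
\begin{equation*}
\frac{C_{\rm sum}}K-\frac14\log\frac P{a^2}\ \longrightarrow\ -\cC\big(2^{-1/\kappa}\big).
\end{equation*}
Up to a vanishing term, $\frac14\log(P/a^2)$ is the rate per user of isolated two-user Z-channels. For small $\kappa$, joining such pairs into a chain therefore costs almost nothing per user. For large $\kappa$ it costs half a bit per user, and the even and odd formulas merge.

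We close with the limits of these results. The constant $800$ in (\ref{cond}) has not been optimized. For consecutive weak links our results are approximate rather than exact, and the gap in Theorem \ref{gap} is small only when the overlap $\Theta$ is small.

Condition (\ref{cond}) also excludes the mixed regime II of \cite{LE}, where $K=3$, $1\le a_1^2<1+P_2$ and $a_2^2(1+Q_2)\le1$. There the rate $\cC(P_2+Q_2)+\cC(P_3/(1+Q_3))$ of \cite{LE} is strictly below the sum capacity, by a variant of the time-division argument of \cite{CS}. Use the same scheme over two equal slots, with powers $P_1\mp\epsilon/a_1^2$, $P_2\pm\epsilon$ and $P_3\mp a_2^2\epsilon$. The total power at receivers 2 and 3 does not change. For small $\epsilon$, users 1 and 2 keep their sum rate, because $\cC(P_1)+\cC(P_2)>\cC(P_2+Q_2)$. User 3 gains by the strict concavity of $\cC$. We do not determine the exact sum capacity in that regime.

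\end{document}
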